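\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\eps}{\varepsilon}

\title{\bf The Optimal Number of Consensus Steps\\ in Nested Distributed Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $n$ agents that minimize a sum of smooth, strongly convex functions using noisy gradients. Iakovidou and Wei showed that the stochastic NEAR-DGD method converges linearly to the error level of centralized mini-batching if it performs $k$ consensus steps at iteration $k$. We ask how many consensus steps are really needed. For every budget of gradient evaluations above a constant multiple of the smallest possible one, we determine the minimax number of communication rounds up to a universal constant, with no hidden logarithms. In addition to the known noiseless cost, the answer contains a new term, which is quadratic in the logarithm of the required variance reduction. In particular, the noiseless communication complexity and the centralized sample complexity cannot in general be attained together. The upper bound comes from an accelerated nested method whose number of consensus steps is constant at first and grows linearly only in a final window. The lower bound covers nonlinear methods with messages of any size.
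\end{abstract}

\section{INTRODUCTION}

Let $n$ agents be the nodes of a connected undirected graph. Agent $i$ can draw stochastic gradients of a function $f_i:\R^p\to\R$ and can send messages to its neighbors. The agents seek the solution $x^\star$ of
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\ \bar f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
In this introduction the $f_i$ are $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu$, the gradient variance is at most $\sigma^2$, and $1-\beta$ is the spectral gap of the network. The initial distance to $x^\star$ is at most $R$, the target mean squared error is $\eps$, and $\Lambda=\ln(R^2/\eps)$.

Nested methods \cite{neardgd} perform an adjustable number $t(k)$ of consensus steps at iteration $k$. Iakovidou and Wei \cite{source} analyzed them with stochastic gradients and steplength $\alpha\le2/(\mu+L)$. For constant $t(k)$, their Theorem III.8 gives linear convergence up to a noise term and a network term, and the latter persists when $\sigma=0$. For $t(k)=k$, their Theorem III.11 gives
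\begin{equation}\label{eq:source}
\E|\bar x_k-x^\star|^2\le C\theta^k+\frac{\alpha^2\sigma^2}{n(1-c_1)},\qquad \theta=\max\Big\{\beta^2,\frac{1+c_1}{2}\Big\},\qquad c_1>1-\frac{2\alpha\mu L}{\mu+L}.
\end{equation}
The variance is thus divided by $n$, at a price of about $K^2/2$ communication rounds for $K$ gradient evaluations per agent.

Non-accelerated methods have since been extended and analyzed more sharply \cite{snear,koloskova,versini,takezawa}. For the problem itself, two lower bounds are standard. Each agent needs $\Omega(\sqrt\kappa\Lambda+\sigma^2/(n\mu^2\eps))$ gradients, and the network needs $\Omega(\sqrt{\kappa/(1-\beta)}\,\Lambda)$ communication rounds \cite{scaman}. Without noise both are attained \cite{kovalev,lilin}. With noise, the optimal dependence on $\eps$ is attained in \cite{adaptive}, and accelerated methods with logarithmic overheads appear in \cite{dvinskikh,rogozin,sunyuan}; see \cite{kluger} for the convex case. The closest result is due to Sun and Yuan \cite{sunyuan}. With one gradient per communication round, their bound on function values implies error $\eps$ after
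\begin{equation}\label{eq:sy}
\widetilde{\mathcal O}\bigg(\frac{\sigma^2}{n\mu^2\eps}\,\Lambda+\sqrt{\frac{\kappa}{1-\beta}}\,\Lambda\bigg)
\end{equation}
rounds, where $\widetilde{\mathcal O}$ hides logarithms independent of $\eps$. One can also run an optimal centralized method \cite{ghadimi} over a spanning tree. This takes $\mathcal O(\sqrt\kappa\Lambda)$ exact averages, each costing a number of rounds proportional to the diameter. These results leave open whether noise increases the communication complexity at all.

We show that it does, and we find by how much. Let
\begin{equation}\label{eq:params}
m=\min\Big\{n,\Big\lceil\frac{1}{\sqrt{1-\beta}}\Big\rceil\Big\},\qquad S=\frac{\sigma^2}{mK\mu^2\eps},\qquad \Gamma=\ln\max\{1,S\}.
\end{equation}
Here $mS$ is the number of agents whose $K$ samples must be pooled to reach error $\eps$. Our main result, Theorem~\ref{thm:minimax}, states that the minimax number of communication rounds with $K$ gradients per agent is
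\begin{equation}\label{eq:main}
\Theta(\Phi),\qquad \Phi=m\ln\frac nm+m\sqrt\kappa\,\big(\Lambda+\Gamma\min\{\Gamma,\Lambda\}\big).
\end{equation}
The constants are universal, and no similarity between the $f_i$ is assumed. There are three consequences.
\begin{itemize}
\item An optimal number of gradients is compatible with $\mathcal O(m\sqrt\kappa\,(\Lambda+\ln^2(n/m)))$ communication rounds. For the distance criterion of \cite{source}, this removes the factor $\Lambda$ from the first term of \eqref{eq:sy} and replaces the hidden factors by an additive term. It also improves on the spanning tree, whose worst-case cost is of order $m\sqrt\kappa\,\Lambda(1+\ln(n/m))$.
\item The squared logarithm cannot be removed. The two standard lower bounds are therefore not simultaneously attainable.
\item The linearly growing schedule of \cite{source} has the right shape. An optimal schedule also grows linearly, but with slope of order $m/\sqrt\kappa$ and only during the last $\mathcal O(\sqrt\kappa\,\Gamma)$ iterations.
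\end{itemize}

Section~\ref{sec:algo} presents the method and the cost model. Section~\ref{sec:anal} proves a convergence theorem that strengthens \eqref{eq:source} and derives the upper bound in \eqref{eq:main}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:final} concludes.

\subsection{Notation}
The Euclidean norm is $|\cdot|$. A boldface vector $\mb v=[v_1,\dots,v_n]$ collects one vector per agent. For such vectors we use the normalized inner product $\langle\mb u,\mb v\rangle=\frac1n\sum_i\langle u_i,v_i\rangle$ and its norm $\|\cdot\|$. A vector of $\R^p$ is identified with its $n$-fold repetition. We write $\bar v=\frac1n\sum_iv_i$ and $\mb v^\perp=\mb v-\bar v$, so that $\langle\mb u,\mb v\rangle=\langle\bar u,\bar v\rangle+\langle\mb u^\perp,\mb v^\perp\rangle$. Matrices of size $n\times n$ act blockwise, and $\mb J=\frac1n1_n1_n^T$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The symbols $\mathcal O$, $\Omega$, $\Theta$ hide only universal constants. All agents start at the origin.

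\subsection{Assumptions}
\begin{assum}\label{as:f}\textbf{(Local functions)}
The function $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient. We set $\mu=\frac1n\sum_i\mu_i$, fix $L\ge4\mu$ with $L-\mu\ge\max_i(L_i-\mu_i)$, and write $\kappa=L/\mu$.
\end{assum}
\begin{assum}\label{as:g}\textbf{(Gradient noise)}
In a gradient round every agent receives one stochastic gradient at a point of its choice. Given the past, the $n$ errors are independent, have mean zero, and have second moments at most $\sigma^2$.
\end{assum}
Independence across agents is also used in \cite[Lemma III.7]{source}.
\begin{assum}\label{as:w}\textbf{(Network)}
There is a symmetric, doubly stochastic matrix $\mb W$ with positive diagonal, whose positive off-diagonal entries are the edges of the graph, such that $\|\mb W-\mb J\|_2\le\beta$. Here $n\ge2$ and $1/2\le\beta<1$.
\end{assum}

\section{Algorithm}\label{sec:algo}

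\subsection{An accelerated nested method}
Stochastic NEAR-DGD alternates a local gradient step with multiplication by $\mb W^{t(k)}$. We keep this structure and change its two parts. The local step becomes that of the Information-Theoretic Exact Method (ITEM) of Taylor and Drori \cite{item}, corrected by gradient tracking \cite{xu,diging}. The matrix $\mb W^{t(k)}$ becomes a matrix $\mb A_k$ that can be applied in $t(k)$ rounds. Momentum, tracking and multiple consensus steps were combined earlier, for exact gradients, in \cite{mudag,lilin}.

Fix a steplength $0<\alpha\le1/\sqrt{\mu L}$ and put
\[
s=\alpha\mu\le\frac12,\qquad\rho=1-s,\qquad r=\frac{s^2}{1-s^2}\le\frac1{\kappa-1}\le\frac13.
\]
Starting from $w_0=1$, define the ITEM weights
\[
c_k=w_k^2-1,\quad a_k=rw_k+\sqrt{r^2w_k^2+rc_k},\quad b_k=c_k+2a_kw_k,\quad w_{k+1}=w_k+a_k,
\]
and let $a_{-1}=b_{-1}=0$. These satisfy
\begin{equation}\label{eq:ident}
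a_k^2=rb_k,\qquad c_{k+1}=b_k+a_k^2=a_k^2/s^2.
\end{equation}
Given batch sizes $B_k\ge1$ and $\mb x_0=\mb z_0=\mb q_0=0$, iteration $k$ is
\begin{gather}
\mb y_k=\frac{c_k\mb x_k+2a_kw_k\mb z_k}{b_k},\qquad v_{i,k}=\frac{\mu_iy_{i,k}-g_{i,k}}{\mu},\qquad \mb d_k=\mb v_k+\mb q_k,\label{eq:local}\\
\mb x_{k+1}=\mb A_k\frac{b_k\mb y_k+a_k^2\mb d_k}{c_{k+1}},\qquad \mb z_{k+1}=\mb A_k\frac{w_k\mb z_k+a_k\mb d_k}{w_{k+1}},\qquad \mb q_{k+1}=\mb A_k\mb d_k-\mb v_k.\label{eq:mix}
\end{gather}
Here $g_{i,k}$ is the mean of $B_k$ stochastic gradients of $f_i$ at $y_{i,k}$. The three products with $\mb A_k$ are computed in parallel, so messages and storage consist of a constant number of vectors. Agent $i$ estimates $x^\star$ by $z_{i,k}$.

\begin{assum}\label{as:a}\textbf{(Nested consensus)}
The matrices $\mb A_k$ are deterministic and satisfy $\mb A_k\mb J=\mb J\mb A_k=\mb J$ and
\[
\|\mb A_k-\mb J\|_2\le\frac1{30},\qquad\frac1n\|\mb A_k-\mb J\|_F^2\le\psi_k,
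\]
where $\psi_0\ge\psi_1\ge\cdots$.
\end{assum}
A constant bound on the spectral norm will suffice for the convergence rate. Only the noise will require small $\psi_k$.

\subsection{Cost model}
A \emph{$(K,T)$-method} performs at most $K$ gradient rounds and at most $T$ communication rounds, in an order fixed in advance. In a communication round each agent may send arbitrary messages to its neighbors. The queries, messages and final output $\hat z_i$ of agent $i$ are arbitrary deterministic functions of the gradients and messages it has received. The method may depend on the network, on $p$ and on all parameters.

A method is \emph{$\eps$-accurate} if $\E\|\hat{\mb z}-x^\star\|^2\le\eps$ for all functions with $\mu_i=\mu$, $L_i=L$ and $|x^\star|\le R$, and all oracles satisfying Assumption~\ref{as:g}. Let $T^\star(K)$ be the least $T$ such that an $\eps$-accurate $(K,T)$-method exists in every dimension and on every $n$-agent network satisfying Assumption~\ref{as:w}. In all complexity statements we assume $0<\eps\le R^2/64$, so that $\Lambda>4$.

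\section{Convergence Analysis}\label{sec:anal}

\subsection{Preliminaries}
We first record the growth of the weights.

\begin{lem}\label{lem:weights}\textbf{(Weights)}
We have $a_0=2r$ and $a_k\le a_{k+1}\le3a_k$. Moreover, $1/w_N\le2\rho^N$ and $a_k/w_N\le s\rho^{N-1-k}$ for $0\le k<N$.
\end{lem}
\begin{proof}
The number $a_k$ is increasing in $w_k$ and is at least $2rw_k$. Hence $2rw_{k+1}\le(1+2r)a_k$. By \eqref{eq:ident},
\[
a_{k+1}^2=rc_{k+1}+2rw_{k+1}a_{k+1}\le(1+r)a_k^2+(1+2r)a_ka_{k+1}.
\]
Since $r\le1/3$, this forces $a_{k+1}\le3a_k$.

From $a_k=s\sqrt{c_{k+1}}$ we get
\[
w_k=w_{k+1}-s\sqrt{c_{k+1}},\qquad c_k=(\sqrt{c_{k+1}}-sw_{k+1})^2-s^2.
\]
Also $\sqrt{c_{k+1}}-sw_{k+1}=s(a_k/r-w_k)\ge0$. Therefore $U_k=w_k+\sqrt{c_k}$ satisfies $U_k\le\rho U_{k+1}$. The remaining claims follow from $U_0=1$ and $2\sqrt{c_k}\le U_k\le2w_k$.
\end{proof}

The next lemma constructs the matrices $\mb A_k$. It precedes Chebyshev gossip, as used in \cite{scaman}, by exact averaging in small clusters.

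\begin{lem}\label{lem:mix}\textbf{(Cost of consensus)}
Let Assumption~\ref{as:w} hold and let $0<\delta<1$. There is a matrix $\mb A(\delta)$, applicable in $m(6+\ln(1/\delta))$ rounds, such that
\[
\mb A(\delta)\mb J=\mb J\mb A(\delta)=\mb J,\qquad\|\mb A(\delta)-\mb J\|_2\le\delta,\qquad\frac1n\|\mb A(\delta)-\mb J\|_F^2\le\frac{\delta^2}{m}.
\]
The matrix $\mb J$ can be applied in $m(21+2\ln(n/m))$ rounds.
\end{lem}
\begin{proof}
Summing and broadcasting along a shortest-path tree applies $\mb J$ in a number of rounds at most twice the diameter. This settles the case $m=n$, so assume $m\ge1/\sqrt{1-\beta}$.

Let $\mathcal T_t$ be the Chebyshev polynomial of degree $t=\lceil m\ln(2/\delta)\rceil$, and set $\mb P=\mathcal T_t(\mb W/\beta)/\mathcal T_t(1/\beta)$. Then $\mb P\mb J=\mb J\mb P=\mb J$. Since $\operatorname{arccosh}(1/\beta)=\operatorname{artanh}\sqrt{1-\beta^2}\ge1/m$, we have $\|\mb P-\mb J\|_2\le2e^{-t/m}\le\delta$.

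Choose a maximal set of centers at pairwise distances greater than $2m$. Assign each agent to its nearest center, breaking ties by a fixed order of the centers. Each cluster has a spanning tree of depth at most $2m$. It contains the ball of radius $m$ around its center, and hence at least $m$ agents. Averaging within clusters therefore takes $4m$ rounds and is an orthogonal projection $\mb\Pi$ of rank at most $n/m$. Set $\mb A(\delta)=\mb P\mb\Pi$. Both norm bounds follow from $\mb A(\delta)-\mb J=(\mb P-\mb J)\mb\Pi$.

The columns of $\mb\Pi$ have norm at most $m^{-1/2}$, so the entries of $\mb\Pi\mb P\mb\Pi-\mb J$ are at most $\delta/m$ in absolute value. For $\delta=m/(2n)$ all entries of $\mb\Pi\mb P\mb\Pi$ are thus positive. The diameter is consequently at most $8m+\lceil m\ln(4n/m)\rceil$, which gives the last claim.
\end{proof}

For the next three lemmas, let Assumptions~\ref{as:f}, \ref{as:g} and \ref{as:a} hold and fix $N\ge1$. The functions $\phi_i(x)=(f_i(x)-\mu_i|x|^2/2)/\mu$ are convex and $(\kappa-1)$-smooth, and $x^\star=-\frac1n\sum_i\nabla\phi_i(x^\star)$. For $0\le k<N$ define
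\[
u_{i,k}=\nabla\phi_i(x^\star)-\nabla\phi_i(y_{i,k}),\qquad e_{i,k}=\frac{\nabla f_i(y_{i,k})-g_{i,k}}{\mu},\qquad\nu_k^2=\frac{\sigma^2}{\mu^2B_k}.
\]
Then $v_{i,k}=-\nabla\phi_i(x^\star)+u_{i,k}+e_{i,k}$ and $\bar v_k=x^\star+\bar u_k+\bar e_k$. We use the conventions $\mb u_N=\mb u_{-1}=\mb e_{-1}=0$ and write $\mb\Delta_k=\mb u_{k+1}-\mb u_k$. Let $\mathcal F_k$ be the history before the gradients of iteration $k$ are drawn. By Assumption~\ref{as:g}, every deterministic matrix $\mb M$ satisfies
\begin{equation}\label{eq:noise}
\E[\mb e_k\mid\mathcal F_k]=0,\qquad\E\big[\|\mb M\mb e_k\|^2\mid\mathcal F_k\big]\le\frac{\|\mb M\|_F^2}{n}\,\nu_k^2.
\end{equation}

The following combination of inequalities is the one behind the analysis of ITEM \cite{item}. We apply it to each local function along that agent's own iterates.

\begin{lem}\label{lem:Q}\textbf{(Summed smoothness inequalities)}
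The quantity
\[
Q=\sum_{k=0}^{N-1}\Big(b_k\langle\mb\Delta_k,\mb y_k-x^\star\rangle-\frac{a_k^2}{2}\|\mb\Delta_k\|^2-\frac{a_k^2-a_{k-1}^2}{2}\|\mb u_k\|^2\Big)
\]
is nonnegative.
\end{lem}
\begin{proof}
A convex function $h$ with $(1/r)$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
\[
h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac r2|\nabla h(y)-\nabla h(x)|^2.
\]
Apply this to $h_i(y)=\phi_i(y)-\phi_i(x^\star)-\langle\nabla\phi_i(x^\star),y-x^\star\rangle$, and put $H_k=\frac1n\sum_ih_i(y_{i,k})$. We obtain
\begin{gather*}
H_k\le-\langle\mb u_k,\mb y_k-x^\star\rangle-\tfrac r2\|\mb u_k\|^2\qquad(0\le k<N),\\
H_k-H_{k-1}\le-\langle\mb u_k,\mb y_k-\mb y_{k-1}\rangle-\tfrac r2\|\mb\Delta_{k-1}\|^2\qquad(1\le k<N),\\
-H_{N-1}\le-\tfrac r2\|\mb\Delta_{N-1}\|^2.
\end{gather*}
Add these with the nonnegative weights $b_k-b_{k-1}$, $b_{k-1}$ and $b_{N-1}$, respectively. The left-hand sides cancel. Since $rb_k=a_k^2$ and $\mb u_N=0$, the right-hand sides add up to $Q$.
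\end{proof}

We split $Q=\bar Q+Q^\perp$ by replacing each vector with its average and with its disagreement part, respectively.

\subsection{Main Results}
We bound the two parts separately, beginning with the averages.

\begin{lem}\label{lem:avg}\textbf{(Error of the average)}
We have
\[
\E\big[w_N^2|\bar z_N-x^\star|^2+\bar Q\big]\le|x^\star|^2+\sum_{k=0}^{N-1}a_k^2\nu_k^2\Big(\frac{1+3\kappa s^2}{n}+3\psi_k\Big).
\]
\end{lem}
\begin{proof}
Since $\mb A_k$ preserves averages, induction gives $\bar q_k=0$ and $\bar d_k=\bar v_k$. Put $Z_k=w_k(\bar z_k-x^\star)$. Averaging \eqref{eq:local} and \eqref{eq:mix} gives
\begin{gather*}
Z_{k+1}=Z_k+a_k(\bar u_k+\bar e_k),\\
b_k(\bar y_k-x^\star)-b_{k-1}(\bar y_{k-1}-x^\star)=2a_kZ_k+a_{k-1}^2(\bar u_{k-1}+\bar e_{k-1}).
\end{gather*}
All sums below run over $0\le k<N$. Expanding squares shows that
\[
\sum_k\Big(\frac{a_k^2}{2}|\bar\Delta_k|^2+\frac{a_k^2-a_{k-1}^2}{2}|\bar u_k|^2\Big)=\sum_k\big(a_k^2|\bar u_k|^2-a_{k-1}^2\langle\bar u_k,\bar u_{k-1}\rangle\big).
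\]
Summation by parts in the first term of $\bar Q$ then yields
\[
\bar Q=-\sum_k\big(2a_k\langle\bar u_k,Z_k\rangle+a_k^2|\bar u_k|^2+a_k^2\langle\bar u_{k+1},\bar e_k\rangle\big).
\]
As $Z_k$ and $\bar u_k$ are $\mathcal F_k$-measurable, the recursion for $Z_k$ gives
\begin{equation}\label{eq:avg}
\E\big[|Z_N|^2+\bar Q\big]=|x^\star|^2+\sum_ka_k^2\big(\E|\bar e_k|^2-\E\langle\bar u_{k+1},\bar e_k\rangle\big).
\end{equation}
By \eqref{eq:noise}, $\E|\bar e_k|^2\le\nu_k^2/n$. The inner product vanishes for $k=N-1$.

For $k<N-1$, write $\mb y_{k+1}=\mb y'+\gamma\mb A_k\mb e_k$, where $\mb y'$ is $\mathcal F_k$-measurable and
\[
\gamma=(a_k^2+2a_ka_{k+1})/b_{k+1}\le3r.
\]
Let $u_i'=\nabla\phi_i(x^\star)-\nabla\phi_i(y_i')$. Then $\E\langle\bar u',\bar e_k\rangle=0$ and $\|\mb u_{k+1}-\mb u'\|\le3r(\kappa-1)\|\mb A_k\mb e_k\|$. Also $|\bar e_k|\le\|\mb A_k\mb e_k\|$ and $r(\kappa-1)\le\kappa s^2\le1$. Since $\|\mb A_k\|_F^2=1+\|\mb A_k-\mb J\|_F^2$, we conclude that
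\[
|\E\langle\bar u_{k+1},\bar e_k\rangle|\le3\kappa s^2\,\E\|\mb A_k\mb e_k\|^2\le\nu_k^2\big(3\kappa s^2/n+3\psi_k\big).
\]
Substituting in \eqref{eq:avg} finishes the proof.
\end{proof}

Because of the tracking step, disagreement is created only by the initial gradients, by the noise, and by the increments $\mb\Delta_k^\perp$. The negative terms of $Q^\perp$ absorb the increments completely.

\begin{lem}\label{lem:dis}\textbf{(Disagreement)}
Let $\zeta=\|(\mb A_0-\mb J)[\nabla f_1(0),\dots,\nabla f_n(0)]\|$. Then
\[
\E\big[w_N^2\|\mb z_N^\perp\|^2+Q^\perp\big]\le\frac{400\zeta^2}{L^2}+530\sum_{k=0}^{N-1}a_k^2\nu_k^2\psi_k.
\]
\end{lem}
\begin{proof}
For $0\le k\le N$ let $Y_k=c_k\|\mb x_k^\perp\|/a_k+2w_k\|\mb z_k^\perp\|$. Then $Y_0=0$ and $b_k\|\mb y_k^\perp\|\le a_kY_k$. For $0\le k<N$ let
\[
P_k=a_k\|\mb\Delta_k^\perp\|,\qquad D_k=a_k\|(\mb A_k\mb d_k)^\perp\|,\qquad G_k=a_k\|(\mb A_k-\mb J)(\mb e_k-\mb e_{k-1})\|.
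\]
For each of these four sequences write $[X]=(\sum_k\E X_k^2)^{1/2}$, summing over its range. Dropping the last term of $Q^\perp$ and using $Y_kP_k\le Y_k^2+P_k^2/4$, we get
\begin{equation}\label{eq:dis}
\E\big[w_N^2\|\mb z_N^\perp\|^2+Q^\perp\big]\le\E\Big[\frac{Y_N^2}{4}+\sum_{k<N}\Big(Y_kP_k-\frac{P_k^2}{2}\Big)\Big]\le[Y]^2-\frac{[P]^2}{4}.
\end{equation}

By \eqref{eq:mix} and $a_{k+1}\ge a_k$, the two terms of $Y_{k+1}$ are at most $Y_k/30+D_k$ and $Y_k/30+2D_k$. Hence $[Y]\le[Y]/15+3[D]$.

For $1\le k<N$ we have $\mb d_k=\mb A_{k-1}\mb d_{k-1}+\mb\Delta_{k-1}+\mb e_k-\mb e_{k-1}$. With $a_k\le3a_{k-1}$ this gives
\[
D_k\le\tfrac1{10}(D_{k-1}+P_{k-1})+G_k.
\]
Moreover $D_0\le h+G_0$, where $h=a_0\zeta/\mu\le8\zeta/(3L)$. Minkowski's inequality yields $[D]\le([D]+[P])/10+h+[G]$. Combining the two estimates,
\[
[Y]\le\frac57\cdot\frac{[P]}{2}+\frac{25}{7}\,(h+[G]).
\]
The Cauchy--Schwarz inequality with the unit vector $(5/7,\sqrt{24}/7)$ now gives
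\[
[Y]^2-\frac{[P]^2}{4}\le\frac{625}{24}(h+[G])^2\le53\,(h^2+[G]^2).
\]
Finally, \eqref{eq:noise} gives $\E G_k^2\le a_k^2\psi_k(\nu_k^2+\nu_{k-1}^2)$, with $\nu_{-1}=0$. Since $a_k^2\psi_k\le9a_{k-1}^2\psi_{k-1}$ for $k\ge1$, we have $[G]^2\le10\sum_ka_k^2\nu_k^2\psi_k$. Substituting in \eqref{eq:dis} proves the claim.
\end{proof}

We can now bound the error of the local iterates for general batch sizes and consensus schedules.

\begin{thm}\label{thm:conv}\textbf{(Error of the local iterates)}
Let Assumptions~\ref{as:f}, \ref{as:g} and \ref{as:a} hold and let $0<\alpha\le1/\sqrt{\mu L}$. Then for all $N\ge1$,
\[
\E\|\mb z_N-x^\star\|^2\le4\rho^{2N}\Big(|x^\star|^2+\frac{400\zeta^2}{L^2}\Big)+\alpha^2\sigma^2\sum_{k=0}^{N-1}\frac{\rho^{2(N-1-k)}}{B_k}\Big(\frac{1+3\alpha^2\mu L}{n}+533\,\psi_k\Big),
\]
where $\rho=1-\alpha\mu$ and $\zeta$ is defined in Lemma~\ref{lem:dis}. If $\mb A_0=\mb J$, then $\zeta=0$.
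\end{thm}
\begin{proof}
Add the bounds of Lemmas~\ref{lem:avg} and \ref{lem:dis}, and discard $Q\ge0$ by Lemma~\ref{lem:Q}. Then divide by $w_N^2$ and apply Lemma~\ref{lem:weights}.
\end{proof}

For comparison with \eqref{eq:source}, we specialize to one gradient and a fixed number of consensus steps per iteration.

\begin{cor}\label{cor:fixed}\textbf{(Linear convergence with a fixed number of consensus steps)}
In Theorem~\ref{thm:conv}, let Assumption~\ref{as:w} hold and take $B_k=1$ and $\mb A_k=\mb A(\delta)$ with $\delta\le1/30$. Then
\[
\E\|\mb z_N-x^\star\|^2\le4(1-\alpha\mu)^{2N}\Big(|x^\star|^2+\frac{400\zeta^2}{L^2}\Big)+\frac{\alpha\sigma^2}{\mu(2-\alpha\mu)}\Big(\frac{1+3\alpha^2\mu L}{n}+\frac{533\,\delta^2}{m}\Big).
\]
\end{cor}
\begin{proof}
Take $\psi_k=\delta^2/m$ and sum the geometric series.
\end{proof}

For $\alpha\le2/(\mu+L)$ we have $(1-\alpha\mu)^2\le1-2\alpha\mu L/(\mu+L)$. The convergence factor is thus smaller than the one in \eqref{eq:source}, and the term in $1/n$ is at most $1+12/\kappa$ times the one there. The steplength may now be as large as $1/\sqrt{\mu L}$, which gives the factor $(1-1/\sqrt\kappa)^2$. The network term vanishes with $\sigma$, and $\mathcal O(m(1+\ln(n/m)))$ consensus steps per iteration reduce it to the size of the term in $1/n$.

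A fixed number of steps is still wasteful, because Theorem~\ref{thm:conv} discounts the noise of early iterations. Only the late iterations need accurate consensus.

\begin{thm}\label{thm:upper}\textbf{(Upper bound on communication)}
If
\begin{equation}\label{eq:K}
K\ge\max\Big\{2\sqrt\kappa\,\Lambda,\ \frac{16\sigma^2}{n\mu^2\eps}\Big\},
\end{equation}
then on every network satisfying Assumption~\ref{as:w}, the iteration \eqref{eq:local}--\eqref{eq:mix} yields an $\eps$-accurate $(K,T)$-method with $T=\mathcal O(\Phi)$.
\end{thm}
\begin{proof}
Take $s=1/\sqrt\kappa$ and $N=\lceil\frac{\sqrt\kappa}{2}\ln(16R^2/\eps)\rceil$. Then $4\rho^{2N}R^2\le\eps/4$ and $N\le\sqrt\kappa\Lambda\le K/2$. Writing $j=N-1-k$, set
\[
B_k=\Big\lceil\frac{Ks\rho^j}{2}\Big\rceil,\qquad\delta_k^2=\min\Big\{\frac1{900},\ \frac{\rho^{-j/2}}{10^4S}\Big\},
\]
with $\delta_k=1/30$ if $S=0$. The number of gradient rounds is $\sum_kB_k\le N+K/2\le K$.

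Let $\mb A_0=\mb J$ and $\mb A_k=\mb A(\delta_k)$ for $k\ge1$. Assumption~\ref{as:a} holds with $\psi_k=\delta_k^2/m$, and $\zeta=0$. We have $\sum_js\rho^j\le1$ and $\sum_js\rho^{j/2}\le2$. The noise term of Theorem~\ref{thm:conv} is therefore at most
\[
\frac{2\sigma^2}{\mu^2K}\sum_{j=0}^{N-1}s\rho^j\Big(\frac4n+\frac{533\,\delta_k^2}{m}\Big)\le\frac{8\sigma^2}{n\mu^2K}+\frac{2132}{10^4}\,\eps\le\frac{3\eps}{4}.
\]
So the method is $\eps$-accurate.

Since $\rho^{-j/2}\ge e^{js/2}$, Lemma~\ref{lem:mix} shows that iteration $k\ge1$ uses
\begin{equation}\label{eq:schedule}
t(k)\le m\Big(11+\frac12\max\Big\{0,\ \Gamma-\frac{N-1-k}{2\sqrt\kappa}\Big\}\Big)
\end{equation}
rounds. Iteration $0$ uses at most $m(21+2\ln(n/m))$ rounds. The maxima in \eqref{eq:schedule} sum to at most $N$ if $\Gamma\le1$, and to at most $\Gamma\min\{N,3\sqrt\kappa\,\Gamma\}$ otherwise. The total is $\mathcal O(\Phi)$.
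\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the schedule \eqref{eq:schedule} is optimal. We use an objective whose coordinates must be discovered one at a time, and an oracle that reveals the next coordinate only with a small probability. Such oracles were introduced in \cite{arjevani} and used for distributed methods in \cite{woodworth,tyurin}. In our instance the probability decays geometrically along the coordinates. Later discoveries thus need geometrically more agents, which takes linearly more communication rounds. Summing these costs produces the squared logarithm.

\subsection{Preliminaries}
We need a network, a function, and a way to handle nonlinear methods.

\begin{lem}\label{lem:net}\textbf{(A slowly expanding network)}
There is a universal constant $C\ge1$ such that, for all $n\ge2$ and $1/2\le\beta<1$, some $n$-agent network satisfies Assumption~\ref{as:w} and has the following properties.
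\begin{enumerate}
\item[(a)] Every ball of radius $t\ge0$ contains at most $Cme^{Ct/m}$ agents.
\item[(b)] There are disjoint sets $I_0,I_1$, each with at least $n/16$ agents, at distance $d\ge m/C$.
\end{enumerate}
\end{lem}
\begin{proof}
For $n<12$ take $\mb W=\mb J$. Otherwise let $\ell=\max\{1,\lfloor m/12\rfloor\}$ and $h=\lfloor n/(3\ell)\rfloor\ge4$. Note that $m/24\le\ell\le m$.

There is a universal $\lambda_0>0$ such that, for every $h\ge2$, some $3$-regular graph $H$ on $2h$ vertices has second smallest Laplacian eigenvalue at least $\lambda_0$ \cite{bollobas,hoory}. Replace each of its $3h$ edges by a path of length between $\ell$ and $2\ell$, with total length $n+h$. This is possible because $3h\ell\le n+h\le6h\ell$. The resulting graph $G$ has exactly $n$ vertices.

A ball of radius $t$ in $G$ meets at most $3\cdot2^{t/\ell+2}$ of these paths, each with at most $3\ell$ vertices. This gives (a) for $G$. For (b), if $\ell<8$ take any two disjoint sets of size $\lfloor n/2\rfloor$. If $\ell\ge8$, take the vertices whose distance from the vertex set of $H$ is at most $\ell/8$, and those for which it is at least $\ell/4$. Each set contains at least $\ell/8$ interior vertices of every path, and hence at least $n/16$ vertices. Their distance is at least $\ell/8$.

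To bound the spectral gap, let $u$ be a real function on the vertices of $G$. Let $\mathcal E_e$ be the sum of its squared increments along path $e$, and let $\mathcal E=\sum_e\mathcal E_e$. Any two values of $u$ on path $e$ differ by at most $\sqrt{2\ell\mathcal E_e}$. If $\hat u$ is the mean of $u$ over $H$, it follows that $\sum_{a\in H}(u(a)-\hat u)^2\le2\ell\mathcal E/\lambda_0$. A vertex $v$ on a path $e$ with endpoint $a$ satisfies $(u(v)-\hat u)^2\le2(u(a)-\hat u)^2+4\ell\mathcal E_e$. Summing gives
\[
\sum_{v\in G}(u(v)-\hat u)^2\le(36/\lambda_0+12)\,\ell^2\mathcal E.
\]
Let $\mathcal L$ be the Laplacian of $G$, whose eigenvalues lie in $[0,6]$. Then $\mb W_0=I-\mathcal L/6$ satisfies $\|\mb W_0-\mb J\|_2\le1-c/m^2$ for a universal $c>0$.

Take $\mb W=\mb W_0^j$ with $j=\lceil8/c\rceil$. Since $m^2\le4/(1-\beta)$, we get $\|\mb W-\mb J\|_2\le e^{-2(1-\beta)}\le\beta$. Distances in the graph of $\mb W$ are at least $1/j$ times those in $G$, so (a) and (b) persist with a larger constant.
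\end{proof}

We index the coordinates of $\R^{N+1}$ by $0,\dots,N$ and denote the basis vectors by $\mathsf e_j$. Let $E_j$ be the span of $\mathsf e_0,\dots,\mathsf e_{j-1}$, with $E_0=\{0\}$. The next function is of the type used by Drori and Taylor \cite{drori}. The feature we need is that its partial derivatives have global bounds that decay geometrically.

\begin{lem}\label{lem:chain}\textbf{(A chain with decaying gradients)}
Let $s=1/\sqrt\kappa$, $\rho=1-s$ and $\pi_j=R^2\rho^{2j}$. For every $N\ge1$ there is a convex, $(\kappa-1)$-smooth function $\phi$ on $\R^{N+1}$ such that:
\begin{enumerate}
\item[(a)] $|\partial_j\phi(y)|^2\le\sqrt\kappa\,\pi_j$ for all $y$ and $j$;
\item[(b)] $\nabla\phi(y)\in E_{j+1}$ whenever $y\in E_j$ and $0\le j\le N$;
\item[(c)] the minimizer $\theta$ of $|y|^2/2+\phi(y)$ satisfies $|\theta|\le R$ and $\theta_N^2=\pi_N$.
\end{enumerate}
\end{lem}
\begin{proof}
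Let $r=1/(\kappa-1)$, $\gamma_j=1/s$ for $j<N$, and $\gamma_N=1$. Put $\theta_j=\sqrt{\pi_j/\gamma_j}$. Then $|\theta|\le R$, because $s\pi_j\le\pi_j-\pi_{j+1}$. Let $V$ be the matrix with columns
\[
V_j=\sum_{l<j}\theta_l\mathsf e_l+\gamma_j\theta_j\mathsf e_j,\qquad0\le j\le N,
\]
so that $V_N=\theta$. Let $\chi_N=0$ and $\chi_j=\chi_{j+1}+r(\gamma_j-1)\pi_j$. With $\lambda$ ranging over the probability simplex, define
\[
\phi(y)=-\min_\lambda F_y(\lambda),\qquad F_y(\lambda)=\langle V\lambda,y\rangle+\frac r2|V\lambda|^2-\langle\chi,\lambda\rangle.
\]
Thus $\phi(y)$ is the conjugate, evaluated at $-y$, of an $r$-strongly convex function of $V\lambda$. It is therefore convex and $(1/r)$-smooth, and $\nabla\phi(y)=-V\lambda$ for any minimizer $\lambda$. Since $0\le(V\lambda)_j\le\gamma_j\theta_j$, property (a) follows.

Writing $\omega=y+rV\lambda$, we have for $l<N$
\begin{equation}\label{eq:diff}
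\frac{\partial F_y}{\partial\lambda_{l+1}}-\frac{\partial F_y}{\partial\lambda_l}=-(\gamma_l-1)\theta_l\omega_l+\gamma_{l+1}\theta_{l+1}\omega_{l+1}+r(\gamma_l-1)\pi_l.
\end{equation}
Let $y\in E_j$, and let $\lambda$ minimize $F_y$ among probability vectors supported on $\{0,\dots,j\}$. Then $\omega_j\le r\gamma_j\theta_j$ and $\omega_l=0$ for $l>j$. Hence \eqref{eq:diff} is nonnegative for all $l\ge j$, and $\lambda$ satisfies the optimality conditions on the whole simplex. This proves (b).

Finally take $y=\theta$ and $\lambda=\mathsf e_N$, so that $\omega=(1+r)\theta$. Since $r=(1+r)s^2$, the right-hand side of \eqref{eq:diff} equals $(1+r)\pi_l(-\rho+\rho^2+s\rho)=0$. So $\lambda$ is a minimizer and $\nabla\phi(\theta)=-\theta$, which proves (c).
\end{proof}

We refer to the query of agent $i$ in gradient round $k$ as the \emph{call} $(i,k)$. It \emph{precedes} $(i',k')$ if $k<k'$ and at least $\operatorname{dist}(i,i')$ communication rounds take place between gradient rounds $k$ and $k'$. This relation is transitive. The point queried in a call is a function of the answers to the calls that precede it.

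Let $\xi_{i,k}$ be independent copies of a random variable with finitely many values, and let $h_i(\cdot,\xi)$ be maps from $\R^{N+1}$ to itself. For each $0\le j\le N$, suppose that some calls are declared \emph{$j$-open}, depending only on $i$ and $\xi_{i,k}$, and that
\begin{equation}\label{eq:open}
y\in E_j\quad\Longrightarrow\quad h_i(y,\xi_{i,k})\in\begin{cases}E_{j+1}&\text{if $(i,k)$ is $j$-open,}\\E_j&\text{otherwise.}\end{cases}
\end{equation}
A \emph{trail of length $j$} is a sequence of $j$ calls, each preceding the next, that are $0$-open, $1$-open, \dots, $(j-1)$-open in this order. The following lemma adapts the resisting-rotation argument of \cite{nemirovski,carmon}.

\begin{lem}\label{lem:rot}\textbf{(Progress requires a trail)}
Let $p$ be sufficiently large in terms of $n$, $K$, $N$ and the number of values of $\xi$. For every $(K,T)$-method on $\R^p$ there is a matrix $O=[o_0,\dots,o_N]$ with orthonormal columns that has the following property. If the method is run with the oracles
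\[
x\mapsto\mu x+Oh_i(O^Tx,\xi_{i,k})
\]
and no trail of length $j+1$ exists, where $j\le N$, then all outputs are orthogonal to $o_j,\dots,o_N$.
\end{lem}
\begin{proof}
Extend the rules of the method arbitrarily, so that they are defined for all sequences of answers. Given $o_0,\dots,o_{j-1}$, let \emph{run $j$} be the execution with $O_j=[o_0,\dots,o_{j-1},0,\dots,0]$ in place of $O$. Choose a unit vector $o_j$ orthogonal to the earlier columns and to all queries and outputs of runs $0,\dots,j$, for all realizations of the noise. The number of these vectors is bounded independently of $p$, so the choice is possible.

Fix a realization. The \emph{level} of a call is the length of the longest trail whose calls all precede it. We claim that, for every $j\le N$, a call of level at most $j$ queries the same point in the true run as in run $j$. That point is then orthogonal to $o_j,\dots,o_N$.

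We use induction on the gradient round, for all $j$ at once. Consider a call of level at most $j$, and any call preceding it, with query $x$ and level $j'\le j$. By induction $x$ is the same in the true run and in run $j$, and $O^Tx=O_j^Tx\in E_{j'}$. If $j'=j$, this earlier call is not $j$-open, since otherwise the later call would have level greater than $j$. In all cases \eqref{eq:open} shows that the value of $h_i$ lies in $E_j$. The earlier call therefore receives the same answer in both runs, and the claim follows. The outputs are treated as final calls preceded by all others.
\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm:lower}\textbf{(Lower bound on both resources)}
On the network of Lemma~\ref{lem:net} and in sufficiently high dimension, every $\eps$-accurate $(K,T)$-method satisfies
\[
T=\Omega(\Phi)\qquad\text{and}\qquad K\ge\max\Big\{\frac{\sqrt\kappa\,\Lambda}{4},\ \frac{\sigma^2}{8n\mu^2\eps}\Big\}.
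\]
\end{thm}
\begin{proof}
We bound the three terms of $\Phi$ in turn. Steps 1, 2 and 4 follow standard lines, and Step 3 gives the new term.

\emph{Step 1: the term $m\ln(n/m)$.} Fix $i_0\in I_0$ and a unit vector $o$. Let $f_i(x)=\mu|x|^2/2$ for all $i$, except that $\mp n\mu R\langle o,x\rangle$ is added to $f_{i_0}$. Gradients are exact. The two instances have solutions $\pm Ro$. An agent at distance greater than $T$ from $i_0$ gives the same output on both, so its squared error averaged over the two instances is at least $R^2$. At most $n/64$ agents can therefore be that far from $i_0$. By Lemma~\ref{lem:net}, $T\ge d\ge m/C$ and $Cme^{CT/m}\ge n/2$. Hence
\begin{equation}\label{eq:step1}
T=\Omega\big(m(1+\ln(n/m))\big).
\end{equation}

\emph{Step 2: the term $m\sqrt\kappa\Lambda$.} We split Nesterov's quadratic between $I_0$ and $I_1$, as in \cite{arjshamir,scaman}. Let $M=\lfloor T/d\rfloor+1$, $N=2M-1$ and $\tau=(\kappa-1)/32$. Let $\varrho\in(0,1)$ solve $\varrho+1/\varrho-2=1/\tau$. Then $\ln(1/\varrho)\le\tau^{-1/2}$. For a constant $b$, consider the $N+2$ terms
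\[
\tfrac12(y_0-b)^2,\quad\tfrac12(y_1-y_0)^2,\quad\dots,\quad\tfrac12(y_N-y_{N-1})^2,\quad\tfrac12(1-\varrho)y_N^2,
\]
numbered from $0$. Let $Q_0$ and $Q_1$ be the sums of the even and odd terms. Both are convex and $2$-smooth. Set
\[
f_i(x)=\frac\mu2|x|^2+\frac{n\mu\tau}{|I_l|}\,Q_l(O^Tx)\quad\text{for }i\in I_l,\ l=0,1,
\]
and $f_i(x)=\mu|x|^2/2$ for the other agents. These functions are $\mu$-strongly convex and $L$-smooth. The optimality conditions give $x^\star=\sum_jb\varrho^{j+1}o_j$, and we choose $b$ so that $|x^\star|=R$.

With exact gradients, \eqref{eq:open} holds if the $j$-open calls are those of the agents in $I_{j\bmod2}$. A trail of length $M+1$ would need $Md>T$ rounds. Choosing $O$ by Lemma~\ref{lem:rot} makes the outputs orthogonal to $o_M,\dots,o_N$. Thus
\[
\eps\ge\frac{R^2\varrho^{2M}}{1+\varrho^{2M}}\ge\frac{R^2}{2}e^{-2M/\sqrt\tau}.
\]
So $M=\Omega(\sqrt\kappa\Lambda)$. By Step 1, $M\le2T/d$, and hence $T=\Omega(m\sqrt\kappa\Lambda)$.

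\emph{Step 3: the term $m\sqrt\kappa\,\Gamma\min\{\Gamma,\Lambda\}$.} In Lemma~\ref{lem:chain}, let $N$ be the largest integer with $\pi_N\ge2\eps$. Since $s\le1/2$, we have $\rho^{-2}\le\min\{4,e^{3s}\}$. Therefore
\[
\pi_N\le8\eps,\qquad N+1\ge\frac{\sqrt\kappa}{3}\ln\frac{R^2}{2\eps}\ge\frac{\sqrt\kappa\,\Lambda}{4}.
\]
Give every agent the function $\mu(|x|^2/2+\phi(O^Tx))$, whose minimizer is $O\theta$. Let
\[
\eta_j=\min\{1,\ \mu^2\sqrt\kappa\,\pi_j/\sigma^2\},
\]
with $\eta_j=1$ if $\sigma=0$. Let the $\xi_{i,k}$ be independent and uniform on $[0,1]$, and declare $(i,k)$ to be $j$-open if $\xi_{i,k}\le\eta_j$. Only these comparisons are used, so $\xi_{i,k}$ may be regarded as having finitely many values.

If $y\notin E_N$, let $h_i(y,\xi)=\mu\nabla\phi(y)$. Otherwise, let $j$ be the least index with $y\in E_j$, and obtain $h_i(y,\xi)$ by multiplying coordinate $j$ of $\mu\nabla\phi(y)$ by $\mathbf 1\{\xi\le\eta_j\}/\eta_j$. The resulting oracle is unbiased. By Lemma~\ref{lem:chain}(a) its variance is at most $\mu^2\sqrt\kappa\,\pi_j(1/\eta_j-1)\le\sigma^2$. By Lemma~\ref{lem:chain}(b) it satisfies \eqref{eq:open}.

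Choose $O$ by Lemma~\ref{lem:rot}. Unless a trail of length $N+1$ exists, every output has squared error at least $\theta_N^2\ge2\eps$. Accuracy therefore requires
\begin{equation}\label{eq:half}
\Pr(\text{a trail of length $N+1$ exists})\ge\tfrac12.
\end{equation}
In particular, $K\ge N+1\ge\sqrt\kappa\Lambda/4$.

If $\Gamma$ is below a universal constant, the required bound on $T$ follows from Step 2. We may thus assume that $\Gamma$ is large, and in particular that $\Gamma\ge4$. Now let
\[
M=\Big\lceil\frac{\sqrt\kappa}{12}\min\{\Gamma,\Lambda\}\Big\rceil.
\]
Then $\sqrt\kappa/3\le M\le N+1$ and $e^{3sM}\le e^{3/2}S^{1/4}$.

We count the candidates for the last $M$ calls of the trail. Their gradient rounds can be chosen in at most $\binom KM\le(eK/M)^M$ ways. Fix these rounds, and let $t_1,\dots,t_{M-1}$ be the numbers of communication rounds between consecutive ones. Then $\sum_lt_l\le T$. By Lemma~\ref{lem:net}(a), the number of ways to choose the agents is at most
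\[
n\prod_{l=1}^{M-1}Cme^{Ct_l/m}\le\frac nm\,(Cm)^Me^{CT/m}.
\]
This bound does not depend on how the $T$ rounds are scheduled. The calls in a candidate are distinct, so they are open independently. For $N-M<j\le N$ we have
\[
\eta_j\le\frac{8\mu^2\sqrt\kappa\,\eps\,e^{3sM}}{\sigma^2}=\frac{8\sqrt\kappa\,e^{3sM}}{mKS}.
\]
A union bound and \eqref{eq:half} give
\[
\frac12\le\frac nm\,e^{CT/m}\Big(\frac{8eC\sqrt\kappa\,e^{3sM}}{MS}\Big)^M\le\frac nm\,e^{CT/m}\big(24e^{5/2}C\,S^{-3/4}\big)^M\le\frac nm\,e^{CT/m}S^{-M/2}.
\]
The last inequality holds once $\Gamma$ exceeds a universal constant. Taking logarithms and using \eqref{eq:step1},
\[
\frac{M\Gamma}{2}\le\frac{CT}{m}+\ln\frac{2n}{m}=\mathcal O\Big(\frac Tm\Big).
\]
This is the required bound, and Steps 1--3 together give $T=\Omega(\Phi)$.

\emph{Step 4: the number of samples.} Let $\sigma>0$. Give all agents the function $\frac\mu2|x\mp2\sqrt\eps\,o|^2$, with additive $\mathcal N(0,\sigma^2)$ noise in the direction of the unit vector $o$. Let $\mathrm{TV}$ be the total variation distance between the laws of all answers under the two signs. The error averaged over the signs is at least $4\eps(1-\mathrm{TV})$, so $\mathrm{TV}\ge3/4$. The Kullback--Leibler divergence between these laws is at most $8nK\mu^2\eps/\sigma^2$. By Pinsker's inequality it is at least $9/8$. This gives the remaining bound on $K$.
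\end{proof}

Combining the two directions gives our main result.

\begin{thm}\label{thm:minimax}\textbf{(Minimax number of consensus steps)}
Let $n\ge2$, $1/2\le\beta<1$, $\kappa\ge4$, $\sigma\ge0$ and $0<\eps\le R^2/64$. For every $K$ satisfying \eqref{eq:K},
\[
T^\star(K)=\Theta\Big(m\ln\frac nm+m\sqrt\kappa\,\big(\Lambda+\Gamma\min\{\Gamma,\Lambda\}\big)\Big),
\]
where $\Lambda=\ln(R^2/\eps)$ and $m,\Gamma$ are defined in \eqref{eq:params}. If $K$ is less than $1/128$ times the right-hand side of \eqref{eq:K}, then $T^\star(K)=\infty$.
\end{thm}
\begin{proof}
Apply Theorems~\ref{thm:upper} and \ref{thm:lower}.
\end{proof}

In Step 3 all agents hold the same function. The new term is thus a cost of pooling samples, and not of reconciling different objectives. To compare with \eqref{eq:sy}, we finally charge one unit for a round of either kind.

\begin{cor}\label{cor:time}\textbf{(Total number of rounds)}
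Under the parameter conditions of Theorem~\ref{thm:minimax}, let $K_{\rm stat}=\sigma^2/(n\mu^2\eps)$. Then
\[
\min_K\big(K+T^\star(K)\big)=\mathcal O\Big(K_{\rm stat}+m\sqrt\kappa\Big(\Lambda+\ln^2\frac nm\Big)\Big).
\]
A matching lower bound holds whenever $\Lambda\ge\ln(n/m)$ and $K_{\rm stat}\ge m\sqrt\kappa$.
\end{cor}
\begin{proof}
For the upper bound take the least $K$ satisfying \eqref{eq:K}, for which $S\le n/m$.

For the lower bound, Theorem~\ref{thm:lower} gives the terms $K_{\rm stat}$ and $m\sqrt\kappa\Lambda$. For the last term we may assume that $n/m$ exceeds a large constant and that $K\le m\sqrt\kappa\ln^2(n/m)$. Then
\[
S=\frac{nK_{\rm stat}}{mK}\ge\frac{n/m}{\ln^2(n/m)},
\]
so $\Gamma\ge\frac12\ln(n/m)$. Theorem~\ref{thm:lower} now gives $T=\Omega(m\sqrt\kappa\ln^2(n/m))$.
\end{proof}

For example, take $K_{\rm stat}=m\sqrt\kappa$ and $\Lambda=\ln(n/m)$. The two standard lower bounds sum to $\Theta(m\sqrt\kappa\Lambda)$, whereas the true complexity is $\Theta(m\sqrt\kappa\Lambda^2)$.

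\section{Conclusion}\label{sec:final}

We determined, up to a universal constant, how much communication is needed for distributed stochastic minimization of smooth, strongly convex functions with a given gradient budget. An accelerated nested method attains the bound by increasing its number of consensus steps only near the end of the run. The lower bound shows that the cost of this increase is unavoidable.

The characterization is a worst case over dimensions and over networks with given $n$ and $\beta$, and it concerns the mean squared distance to the solution. The lower bound is proved for methods that are deterministic given the oracle answers and whose schedule of rounds is fixed in advance. Compared with NEAR-DGD, our method keeps three vectors between iterations instead of one, and it uses the constants $\mu_i$, $\mu$, $L$ and trees computed from the graph. Adaptive schedules, and sharp bounds for time-varying networks, are not addressed here.

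\end{document}
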